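\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\title{Localized spectrum slicing with one basis vector per eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

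\begin{abstract}
Suppose that a sparse Hermitian $n\times n$ matrix of norm at most one
has $k$ eigenvalues in a window whose endpoints are at distance at least
$\delta$ from the spectrum. Localized spectrum slicing captures the
corresponding eigenvectors with local basis vectors, but generally uses
more than $k$ of them. We show that exactly $k$ suffice if the graph of
the matrix has bounded degree and the diagonal entries of the spectral
projector are at least $\nu$. For subspace error $\eps$, the vectors have
support radius $\nu^{-1}\mathrm{polylog}(n/(\delta\eps))$, their
condition number is polynomial in $n/(\delta\eps)$, and the projected
problem has no spurious eigenvalues. We also prove lower bounds for the
discrete Laplacian on a large periodic grid of even side length. For a
window that ends inside the spectrum and is not too narrow, and for
polynomially small $\delta$ and $\eps$, the optimal radius is
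$\Theta(\nu^{-1}\log^2 n)$ in every fixed dimension. In one dimension,
for radii $m$ between this order and order $n/\log n$, the optimal
condition number is $\Theta(n/(m\eps))$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A$ be a sparse Hermitian matrix of size $n\times n$ with
$\norm{A}\le 1$, and suppose that we want its $k$ eigenpairs in a window
$[\mu-\sigma,\mu+\sigma]$. A typical example is a discretized
Schr\"odinger operator on a growing domain. Then $k$ is proportional to
$n$, and each eigenvector may extend over the whole domain.

The localized spectrum slicing (LSS) method of Lin~\cite{Lin} replaces
these eigenvectors by the columns of a sparse matrix
$U\in\CC^{n\times n_b}$. The columns are extracted from a Gaussian
function of $A$, and each is supported on one subdomain and its
neighbors. The eigenvalues are approximated by the Ritz values of the
sparse pencil
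\begin{equation}\label{eqn:pencil}
  A_U=U^*AU,\qquad B_U=U^*U .
\end{equation}

A smooth filter also passes eigenvectors from outside the window, so
$n_b$ generally exceeds $k$. One experiment in~\cite{Lin} uses $87$
vectors for $24$ eigenvalues and produces a spurious Ritz value. The
control of the condition number of $U$ is left there as a problem. One
can try to sharpen the filter, but for a transition region of width
$\delta$ the decay estimates give a support radius of order $1/\delta$.
To reach $n_b=k$, the width $\delta$ must resolve consecutive
eigenvalues, and then no locality remains. We ask how far the size, the
support and the conditioning of the basis set can be improved together,
by any construction.

\subsection{Contribution}

Let $P$ be the spectral projector of the window, and let $P_U$ be the
orthogonal projector onto $\Ran U$. We call $U$ an
\emph{$\eps$-basis} if it has full column rank and
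$\norm{(I-P_U)P}\le\eps<1$. Its \emph{surplus} is $r=n_b-k\ge0$, and it
is \emph{minimal} if $r=0$. It has \emph{radius} $m$ if each column is
supported in a ball of radius $m$ in the graph of $A$. Let the endpoints
of the window be at distance at least $\delta$ from the spectrum. Our
bounds involve an integer
\[
  D=\Or\bigl(\log(1/\delta)\log(n/\eps)\bigr).
\]

We first show that the surplus can be removed while keeping locality.
Partition the vertices into subdomains, and suppose that the trace of
$P$ on each subdomain is at least $3D$ times its number of boundary
vertices. Then there is a minimal $\eps$-basis whose columns are each
supported on one subdomain and its neighbors, with condition number
$\Or(n^2D^5\delta^{-3}\eps^{-1})$ (Theorem~\ref{thm:main}). Its $k$ Ritz
values match the $k$ eigenvalues to within $3\eps^2$. If $P_{ii}\ge\nu$
for all $i$, the radius can be taken to be $\Or(D/\nu)$ on a grid of
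fixed dimension, and $\Or(D\nu^{-1}\log^2n)$ on any graph of bounded
degree (section~\ref{subsec:partition}). Thus the radius depends only
logarithmically on $\delta$. For a matrix of bandwidth $b$, with no
assumption on the diagonal of $P$, we obtain a minimal $\eps$-basis with
$\Or(bD)$ nonzeros per row (Corollary~\ref{cor:banded}).

We then prove lower bounds that hold for every choice of basis. Consider
the discrete Laplacian on the periodic grid $\ZZ_L^d$, with $d$ fixed and
$L$ even and large. Let the upper end of the window stay inside the
spectrum, let $\sigma\ge L^{-1/2}$, and let $\eps=n^{-\Theta(1)}$ and
$\delta\ge n^{-\Or(1)}$. Here $\nu=k/n$. Corollary~\ref{cor:sharp} gives
the following, with suitable constants $c,C>0$.
\begin{enumerate}
\item The least radius of a minimal $\eps$-basis is
  $\Theta(\nu^{-1}\log^2n)$.
\item If $d=1$ and $C\nu^{-1}\log^2n\le m\le cn/\log n$, the least
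  condition number of a minimal $\eps$-basis of radius $m$ is
  $\Theta(n/(m\eps))$.
\item If $C\sigma^{-1}\log n\le m\le cL/\log n$, an $\eps$-basis of
  radius $m$ with condition number at most $1/\eps$ has surplus
  $\Omega(n/(m\log^2n))$.
\end{enumerate}
So the balance between spatial and spectral locality described
in~\cite{Lin} is necessary, up to logarithms, while the condition number
is below $1/\eps$. A polynomially larger condition number removes it.

These results concern which basis sets exist. One step of our
construction is global, and we do not claim the $\Or(n)$ cost of the LSS
algorithm.

\subsection{Related work}

Benzi, Boito and Razouk~\cite{BBR} survey decay estimates for $P$, whose
rate is proportional to the gap. When the gap is small, $P$ still has
off-diagonal blocks of low numerical rank. For banded matrices, Kressner
and \v{S}u\v{s}njara~\cite{KS} use rational approximation to obtain ranks
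logarithmic in $1/\delta$, and hence a hierarchical representation of the
dense matrix $P$. We start from the same rank bound and convert it into a
sparse basis.

Local bases of invariant subspaces are known in physics as Wannier
functions. E, Li and Lu~\cite{ELL} study the decay of nonorthogonal bases
of such subspaces. Damle, Lin and Ying~\cite{DLY} select $k$ columns of
$P$, and Damle and Lin~\cite{DL} use a smooth filter when there is no
gap. For periodic metals, Cornean, Gontier, Levitt and Monaco~\cite{CGLM}
prove that generically $N$ bands are represented exactly by $N+1$ Wannier
functions of superpolynomial decay. This is a surplus of one vector per
unit cell. We allow an error $\eps$ and a growing condition number, and
obtain compact support and zero surplus without periodicity. We are not
aware of an earlier result of this kind for general sparse matrices, or
of the sharp bound on the condition number.

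Several tools are borrowed. The rational function in
section~\ref{sec:prelim} is a variant of Newman's~\cite{Newman}, and the
column selection is the maximal volume principle~\cite{GTZ,DLY}.
Section~\ref{subsec:1d} uses state space realizations~\cite{DV}. Passing
from local equations to local generators is analogous to passing from
kernel to image representations in systems theory~\cite{Willems}. The
partition of a general graph uses ball growing~\cite{Awerbuch}. The lower
bound on the condition number combines a modulation argument in the
spirit of~\cite{LSM} with quadratically spaced extrapolation nodes, which
G\"unt\"urk~\cite{Gunturk} used for quantization. The lower bound on the
radius rests on a nonasymptotic form of the eigenvalue count of Landau
and Widom~\cite{LW}. Franco-Rubio and Cirac~\cite{FC} use a count of this
type to bound Gaussian matrix product states from below.

\subsection{Contents}

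Section~\ref{sec:prelim} fixes notation and collects the properties of a
rational filter. Section~\ref{sec:minimal} constructs minimal basis sets,
and discusses interior eigenvalues and domain partitioning. The lower
bounds are proved in section~\ref{sec:lower}. Remaining questions are
listed in section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $n\ge2$, $\norm{A}\le1$, $\abs{\mu}\le1$, $0<\sigma\le1$,
$k\ge1$ and $0<\delta,\eps\le\frac12$. Every eigenvalue of $A$ is at
distance at least $\delta$ from $\mu\pm\sigma$. By the pigeonhole
principle, changing $\sigma$ by at most one percent always allows
$\delta=\sigma/(200(n+1))$. We write $\mc{X}=\Ran P$.

Norms are Euclidean for vectors and tuples of vectors, and spectral for
matrices. The ratio of the extreme singular values of $U$ is $\cond(U)$.
For an index set $E$, the space of vectors supported in $E$ is $\CC^E$,
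and $I_E$ is the orthogonal projector onto it. Distinct vertices $i,j$ of
the graph of $A$ are adjacent if $A_{ij}\ne0$. The boundary $\partial E$
consists of the vertices of $E$ with a neighbor outside $E$. Define
\[
  b(E)=\rank A_{E,E^c}\le\abs{\partial E},\qquad
  k(E)=\sum_{i\in E}P_{ii}.
\]
As in~\cite{Lin}, the sets of a partition $\{E_\kappa\}_{\kappa=1}^M$ of
the vertices are called \emph{elements}. The \emph{extended element}
$Q_\kappa$ is the union of $E_\kappa$ and the elements adjacent to it.

For subspaces $\mc{Y},\mc{Z}$ of equal dimension, with orthogonal
projectors $P_{\mc{Y}},P_{\mc{Z}}$, we set
$\dist(\mc{Y},\mc{Z})=\norm{P_{\mc{Y}}-P_{\mc{Z}}}
=\norm{(I-P_{\mc{Y}})P_{\mc{Z}}}$. We use two elementary facts. First,
for a linear map $T$ on $\mc{Z}$ and $\eps<1$,
\begin{equation}\label{eqn:perturb}
  \norm{Tu-u}\le\eps\norm{u}\ \text{ on }\mc{Z}
  \quad\Longrightarrow\quad
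  T\text{ is injective and }\dist(T\mc{Z},\mc{Z})\le\eps .
\end{equation}
Second, for $\mc{Z}\subset\CC^E$, summing $\norm{Pu}^2$ over an
orthonormal basis of $\mc{Z}$ shows that
\begin{equation}\label{eqn:count}
  \norm{(I-P)u}\le\tfrac12\norm{u}\ \text{ on }\mc{Z}
  \quad\Longrightarrow\quad k(E)\ge\tfrac34\dim\mc{Z}.
\end{equation}

\subsection{Rank property of rational filters}

Let $\eta=\eps/(4n^2)$. Let $q$ be the least even integer with
$2\cdot3^{-q}\le\eta$, let $j_0$ be the least integer with
$2^{j_0}\delta\ge3$, and set
\[
  D=2q(j_0+1).
\]
Since $j_0\ge3$, we have $D\ge8q$.

\begin{proposition}\label{prop:filter}
There is a function $f(x)=\sum_{l=1}^{D}\omega_l/(x-z_l)$ such that
\[
  \norm{f(A)-P}\le\eta,\qquad
  \abs{\operatorname{Im}z_l}\ge\delta/D,\qquad
  \sum_l\abs{\omega_l}\le2D.
\]
Moreover, $\rank f(A)_{E,E^c}\le D\,b(E)$ for every index set $E$.
\end{proposition}

\begin{proof}
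Define
\[
  \phi(x)=\prod_{j=0}^{j_0}(x+2^j\delta)^q,\qquad
  s(x)=\frac{\phi(x)-\phi(-x)}{\phi(x)+\phi(-x)} .
\]
If $\delta\le x\le3$, then $x\in[2^j\delta,2^{j+1}\delta]$ for some
$0\le j\le j_0$, so $0\le\phi(-x)/\phi(x)\le3^{-q}$. Since $s$ is odd,
$\abs{s(x)-\operatorname{sign}x}\le\eta$ for $\delta\le\abs{x}\le3$.

The degree $N=D/2$ of $\phi$ is even. For real $t$ we have
$s(\ii t)=\ii\tan\psi(t)$, where
$\psi(t)=q\sum_j\arctan(t/(2^j\delta))$ increases from $-N\pi/2$ to
$N\pi/2$. This accounts for all $N$ poles of $s$. They are simple, with
residues $1/\psi'(t)>0$. Since $\psi'\le2q/\delta$, they satisfy
$\abs{t}\ge\pi\delta/(4q)\ge\delta/D$. Also $s(\infty)=0$, and the
residues add up to $\lim_{x\to\infty}xs(x)=q\sum_j2^j\delta<12q\le2D$.
Hence $f(x)=\frac12\bigl(s(x-\mu+\sigma)-s(x-\mu-\sigma)\bigr)$ satisfies
the three inequalities.

For $G=(A-z_l)^{-1}$ we have
$G_{E,E^c}=-(A_{E,E}-z_l)^{-1}A_{E,E^c}G_{E^c,E^c}$, which has rank at
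most $b(E)$. Summing over $l$ gives the last claim.
\end{proof}

The next proposition replaces $\mc{X}$ by a nearby subspace that contains
many exactly local vectors.

\begin{proposition}\label{prop:select}
There is a set $S$ of $k$ indices such that
\begin{equation}\label{eqn:select}
  \norm{Pw}\ge\norm{w}/n,\qquad w\in\CC^S .
\end{equation}
The space $\mc{Y}=f(A)\CC^S$ has dimension $k$, and
$\dist(\mc{X},\mc{Y})\le\eps/(4n)$. For every index set $E$, the space
$\mc{N}(E)=\{w\in\CC^{S\cap E}: f(A)w\in\CC^E\}$ satisfies
\begin{equation}\label{eqn:dims}
  \dim(\mc{Y}\cap\CC^E)\ \ge\ \dim\mc{N}(E)\ \ge\
  \dim I_E\mc{Y}-2D\,b(E)\ \ge\ \lfloor k(E)\rfloor-2D\,b(E).
\end{equation}
\end{proposition}

\begin{proof}
Let the columns of $X$ be an orthonormal basis of $\mc{X}$, and let $S$
maximize $\abs{\det X_{S,:}}$. By Cramer's rule, the entries of
$XX_{S,:}^{-1}$ have modulus at most $1$. Thus
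$\norm{X_{S,:}^{-1}}=\norm{XX_{S,:}^{-1}}\le n$, which
gives~\eqref{eqn:select}. It follows that
$\norm{f(A)w-Pw}\le n\eta\norm{Pw}$ on $\CC^S$. By~\eqref{eqn:perturb},
$f(A)$ is injective on $\CC^S$ and $\dist(\mc{X},\mc{Y})\le\eps/(4n)$.

Injectivity gives the first inequality in~\eqref{eqn:dims}. The rank
bound of Proposition~\ref{prop:filter}, applied to $E^c$ and to $E$,
gives
\[
  \dim\mc{N}(E)\ge\abs{S\cap E}-D\,b(E),\qquad
  \dim I_E\mc{Y}=\rank f(A)_{E,S}\le\abs{S\cap E}+D\,b(E).
\]
This proves the second inequality. The third holds because
$\dim I_E\mc{Y}\ge\operatorname{tr}(I_EP_{\mc{Y}}I_E)\ge k(E)-\eps/4$.
\end{proof}

\section{Minimal basis sets}\label{sec:minimal}

\subsection{Algorithm}

A vector $f(A)w$ is obtained from $D$ shifted linear systems. These can
be solved element by element, provided that the boundary values match.
Enforcing the matching conditions exactly would couple all the elements.
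Instead we leave the boundary values free, and record each residual, with
a large weight, as the coefficient of a local vector that already belongs
to $\mc{Y}$. Any error caused by the residuals is then small relative to
the vector that records them.

Fix a partition and let $\Gamma=\bigcup_\kappa\partial E_\kappa$. Write
$A=A_0+A_1$, where $A_0=\sum_\kappa I_{E_\kappa}AI_{E_\kappa}$. Then
$A_1=A_1I_\Gamma$ and $\norm{A_1}\le2$. Suppose that each pair $(l,i)$
with $1\le l\le D$ and $i\in\Gamma$ is assigned to an element, called its
\emph{host}, in such a way that
\begin{equation}\label{eqn:host}
  E_\kappa\text{ is the host of at most }\dim\mc{N}(E_\kappa)
  \text{ pairs},\qquad\kappa=1,\ldots,M.
\end{equation}
We can then choose orthonormal vectors $h_{l,i}$, each in the space
$\mc{N}(E_\kappa)$ of its host. For
$g=(g_1,\ldots,g_D)\in(\CC^\Gamma)^D$ put $Jg=\sum_{l,i}(g_l)_i h_{l,i}$.
Let $\mc{W}_\kappa$ be the orthogonal complement in
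$\CC^{S\cap E_\kappa}$ of the vectors hosted by $E_\kappa$, and let
$\mc{W}=\bigoplus_\kappa\mc{W}_\kappa$. Thus $J$ is an isometry and
$\CC^S=\Ran J\oplus\mc{W}$.

For $w\in\mc{W}$ and $y\in(\CC^\Gamma)^D$, define local solutions and
their residuals by
\begin{equation}\label{eqn:local}
  v_l=(A_0-z_l)^{-1}(w-A_1y_l),\qquad g_l=y_l-I_\Gamma v_l ,
\end{equation}
and set
\begin{equation}\label{eqn:U}
  U(w,y)=f(A)Jg+\tau\sum_{l=1}^{D}\omega_lv_l,\qquad
  \tau=\frac{\eps\delta}{8nD^2}.
\end{equation}
We regard this linear map as a matrix $U=[U_1,\ldots,U_M]$. The columns
of $U_\kappa$ are the images of an orthonormal basis of
$\mc{W}_\kappa\oplus(\CC^{\partial E_\kappa})^D$.

\begin{proposition}\label{prop:host}
Under condition~\eqref{eqn:host}, $U$ is a minimal $\eps$-basis and
\begin{equation}\label{eqn:cond}
  \cond(U)\le C\,n^2D^5\delta^{-3}\eps^{-1}
\end{equation}
with an absolute constant $C$. The block $U_\kappa$ is supported in the
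union of $Q_\kappa$ and the hosts of the pairs $(l,i)$ with
$i\in\Gamma\cap Q_\kappa$.
\end{proposition}

\begin{proof}
Since $A_0$ is block diagonal, the vectors $v_l$ and $g_l$ belonging to a
column of $U_\kappa$ are supported in $Q_\kappa$. The vector
$f(A)h_{l,i}$ is supported in the host of $(l,i)$. This proves the claim
about supports.

By~\eqref{eqn:local},
$(A-z_l)v_l=w-A_1y_l+A_1I_\Gamma v_l=w-A_1g_l$. Hence
\begin{equation}\label{eqn:global}
  v_l=(A-z_l)^{-1}(w-A_1g_l),\qquad y_l=g_l+I_\Gamma v_l .
\end{equation}
All resolvents in~\eqref{eqn:local} and~\eqref{eqn:global} have norm at
most $D/\delta$. Therefore $(w,y)\mapsto(w,g)$ is a bijection, and both
this map and its inverse have norm $\Or(D^{3/2}/\delta)$.

Let $\zeta=Jg+\tau w$. The map $(w,g)\mapsto\zeta$ is a bijection onto
$\CC^S$, and $\norm{\zeta}^2=\norm{g}^2+\tau^2\norm{w}^2$.
Substituting~\eqref{eqn:global} into~\eqref{eqn:U} gives
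\[
  U(w,y)=f(A)\zeta-\tau\sum_l\omega_l(A-z_l)^{-1}A_1g_l .
\]
By Proposition~\ref{prop:filter} and~\eqref{eqn:select},
\[
  \norm{U(w,y)-P\zeta}
  \le\Bigl(\eta+\frac{4\tau D^2}{\delta}\Bigr)\norm{\zeta}
  \le\frac{\eps}{n}\norm{\zeta}\le\eps\norm{P\zeta}.
\]
The map $(w,y)\mapsto P\zeta$ is a bijection onto $\mc{X}$,
so~\eqref{eqn:perturb} shows that $U$ is a minimal $\eps$-basis. The same
estimate gives
$\norm{\zeta}/(2n)\le\norm{U(w,y)}\le\frac32\norm{\zeta}$. Hence
$\cond(U)=\Or(D^3\delta^{-2}\cdot n/\tau)$, which is~\eqref{eqn:cond}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that the partition satisfies
\begin{equation}\label{eqn:density}
  k(E_\kappa)\ge3D\abs{\partial E_\kappa},\qquad\kappa=1,\ldots,M.
\end{equation}
Then there is a minimal $\eps$-basis $U=[U_1,\ldots,U_M]$
satisfying~\eqref{eqn:cond}, with $U_\kappa$ supported in $Q_\kappa$.
\end{theorem}

\begin{proof}
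By~\eqref{eqn:dims}, $\dim\mc{N}(E_\kappa)\ge D\abs{\partial E_\kappa}$.
Apply Proposition~\ref{prop:host}, taking as the host of $(l,i)$ the
element that contains $i$.
\end{proof}

\begin{remark}
Condition~\eqref{eqn:density} can be certified from submatrices of $A$.
It holds for an element $E$ if $A_{E,E}$ has at least
$5D\abs{\partial E}$ eigenvalues in $[\mu-\sigma/2,\mu+\sigma/2]$.
Indeed, the combinations $u$ of the corresponding eigenvectors that
vanish on $\partial E$ form a space of dimension at least
$4D\abs{\partial E}$. Extended by zero, they satisfy
$\sigma\norm{(I-P)u}\le\norm{(A-\mu)u}\le\frac{\sigma}{2}\norm{u}$,
and~\eqref{eqn:count} applies.
\end{remark}

\begin{remark}
Some density assumption is needed for a small radius. If $k=1$ and the
eigenvector is constant, then the single column of a minimal $\eps$-basis
has at least $(1-\eps^2)n$ nonzeros.
\end{remark}

Algorithm~\ref{alg:minimal} collects the steps. The first step is global,
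and the second uses only data on extended elements.

\begin{algo}[Minimal basis set]\label{alg:minimal}
The input is $A,\mu,\sigma,\delta,\eps$ and a partition
satisfying~\eqref{eqn:density}. The output is
$\{U_\kappa\}_{\kappa=1}^M$.
\begin{enumerate}
\item Form $f$ and select $S$. For each $\kappa$, choose
  $D\abs{\partial E_\kappa}$ orthonormal vectors
  $h_{l,i}\in\mc{N}(E_\kappa)$, and compute $f(A)h_{l,i}$ and
  $\mc{W}_\kappa$.
\item For each $\kappa$, compute $U_\kappa$ from~\eqref{eqn:local}
  and~\eqref{eqn:U}.
\end{enumerate}
\end{algo}

\subsection{One-dimensional case}\label{subsec:1d}

When the elements form a chain, the boundary values can be replaced by
orthonormal state variables, and the condition number improves. For a
subspace $\mc{Z}$ and an index set $F$, define
\[
  \rho_{\mc{Z}}(F)=\dim I_F\mc{Z}-\dim(\mc{Z}\cap\CC^F)
  =\dim(\mc{Z}+I_F\mc{Z})-\dim\mc{Z}.
\]

\begin{proposition}\label{prop:chain}
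Let $E_1,\ldots,E_t$ be disjoint index sets, let
$F_\kappa=E_{\kappa+1}\cup\dots\cup E_t$, and let
$\mc{Z}\subset\CC^{F_0}$ be a subspace with
$\rho_{\mc{Z}}(F_\kappa)\le\dim(\mc{Z}\cap\CC^{E_\kappa})$ for
$1\le\kappa\le t$. For $0<\eps\le\frac12$ there is a matrix $U$ with
$\dim\mc{Z}$ columns, each supported in at most two consecutive sets
$E_\kappa$, such that $\dist(\Ran U,\mc{Z})\le\eps$ and all singular
values of $U$ lie in $[\eps/(6t),4]$.
\end{proposition}

\begin{proof}
Put
\[
  \mc{Z}_\kappa=\mc{Z}\cap\CC^{F_\kappa},\qquad
  \mc{V}_\kappa=\mc{Z}_{\kappa-1}\ominus\mc{Z}_\kappa,\qquad
  \mc{T}_\kappa=I_{F_\kappa}(\mc{V}_1+\dots+\mc{V}_\kappa),
\]
so that $\mc{T}_0=\mc{T}_t=0$. The sums
$\mc{Z}=\bigoplus_\kappa\mc{V}_\kappa$ and
$I_{F_\kappa}\mc{Z}=\mc{T}_\kappa\oplus\mc{Z}_\kappa$ are orthogonal.
Hence $\dim\mc{T}_\kappa=\rho_{\mc{Z}}(F_\kappa)$, and there are
isometries
$J_\kappa:\mc{T}_\kappa\to\mc{Z}\cap\CC^{E_\kappa}\subset\mc{V}_\kappa$.
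For $w_\kappa\in\mc{V}_\kappa\ominus\Ran J_\kappa$ and
$y_\kappa\in\mc{T}_\kappa$, and with $\tau=\eps/\sqrt t$, define
\[
  g_\kappa=y_\kappa-I_{F_\kappa}(y_{\kappa-1}+w_\kappa)\in\mc{T}_\kappa,
  \qquad
  U(w,y)=\sum_{\kappa=1}^t
  \bigl(J_\kappa g_\kappa+\tau I_{E_\kappa}(y_{\kappa-1}+w_\kappa)\bigr).
\]
Use orthonormal coordinates for each $w_\kappa$ and $y_\kappa$. The
$\kappa$-th summand is supported in $E_\kappa$ and depends only on
$w_\kappa,y_{\kappa-1},y_\kappa$. This gives the claim about supports.

The map $(w,y)\mapsto(w,g)$ is a bijection, with inverse
\begin{equation}\label{eqn:state}
  y_\kappa=I_{F_\kappa}\sum_{j\le\kappa}(w_j+g_j).
\end{equation}
Thus $\zeta=\sum_\kappa(J_\kappa g_\kappa+\tau w_\kappa)$ ranges
bijectively over $\mc{Z}$, and
$\norm{\zeta}^2=\norm{g}^2+\tau^2\norm{w}^2$. Since
$y_{\kappa-1}+w_\kappa$ is supported in $E_\kappa\cup F_\kappa$,
\[
  I_{E_\kappa}(y_{\kappa-1}+w_\kappa)
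  =y_{\kappa-1}-y_\kappa+w_\kappa+g_\kappa .
\]
Summing gives $U(w,y)=\zeta+\tau\sum_\kappa g_\kappa$. So
$\norm{U(w,y)-\zeta}\le\eps\norm{\zeta}$, and~\eqref{eqn:perturb} gives
the bound on the distance.

The $w_j$ are mutually orthogonal, so~\eqref{eqn:state} yields
$\norm{y_\kappa}\le\norm{w}+\sqrt t\norm{g}\le2\norm{\zeta}/\tau$.
Therefore
$\norm{(w,y)}\le3\sqrt t\norm{\zeta}/\tau\le(6t/\eps)\norm{U(w,y)}$.
Finally, $\norm{g}\le2\norm{y}+\norm{w}$ implies
$\norm{U(w,y)}\le\frac32\norm{\zeta}\le\frac32\sqrt6\,\norm{(w,y)}
\le4\norm{(w,y)}$.
\end{proof}

\begin{theorem}\label{thm:1d}
Let $b\ge1$ be an integer with $b(\{j+1,\ldots,n\})\le b$ for all $j$.
Let $E_1,\ldots,E_M$ be a partition into consecutive intervals with
$k(E_\kappa)\ge6bD$. For each integer $1\le t\le M$ there is an
$\eps$-basis, with each column supported in at most two consecutive
elements, such that
\[
  r\le2bD\bigl(\lceil M/t\rceil-1\bigr),\qquad \cond(U)\le48t/\eps .
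\]
In particular, $t=M$ gives a minimal $\eps$-basis.
\end{theorem}

\begin{proof}
By~\eqref{eqn:dims}, $\rho_{\mc{Y}}(F)\le2bD$ for each
$F=\{j+1,\ldots,n\}$. Since $b(E_\kappa)\le2b$, we also have
$\dim(\mc{Y}\cap\CC^{E_\kappa})\ge2bD$.

Group the elements into $\lceil M/t\rceil$ intervals $G$, each with at
most $t$ elements. A linear map does not increase the codimension of one
space in another, so $\rho_{I_G\mc{Y}}(F)\le\rho_{\mc{Y}}(F)$. Also
$I_G\mc{Y}$ contains $\mc{Y}\cap\CC^{E_\kappa}$ when $E_\kappa\subset G$.
Apply Proposition~\ref{prop:chain} with $\eps/2$ to each $I_G\mc{Y}$, and
let $U$ be the direct sum of the resulting matrices. Its singular values
lie in $[\eps/(12t),4]$. Its range is within distance $\eps/2$ of
\[
  \bigoplus_GI_G\mc{Y}=\mc{Y}+\sum_FI_F\mc{Y},
\]
where $F$ runs over the $\lceil M/t\rceil-1$ cuts between the groups.
This space contains $\mc{Y}$, and each cut adds at most $2bD$ to its
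dimension. Since $\dist(\mc{X},\mc{Y})\le\eps/2$, the result follows.
\end{proof}

\begin{corollary}\label{cor:banded}
If $A_{ij}=0$ for $\abs{i-j}>b\ge1$, then there is a minimal $\eps$-basis
with $\Or(bD)$ nonzeros in each row and
$\cond(U)=\Or\bigl((1+k/(bD))/\eps\bigr)$. The matrices $A_U$ and $B_U$
have bandwidth $\Or(bD)$.
\end{corollary}

\begin{proof}
If $k<6bD$, use orthonormal eigenvectors. Otherwise, since $P_{ii}\le1$,
a greedy choice gives intervals with $6bD\le k(E_\kappa)\le12bD+1$. Apply
Theorem~\ref{thm:1d} with $t=M\le k/(6bD)$. By~\eqref{eqn:count}, only
$\Or(bD)$ columns are supported in any two consecutive elements. Each
element has at least $b$ indices, so $A$ couples only consecutive
elements. Ordering the columns by position gives the claims.
\end{proof}

\subsection{Interior eigenvalues}

A minimal basis leaves no room for spurious Ritz values. We include the
standard argument.

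\begin{proposition}
Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $A$ in the
window, and let $\theta_1\le\dots\le\theta_k$ be the eigenvalues of the
pencil~\eqref{eqn:pencil} for a minimal $\eps$-basis. Then
$\abs{\theta_j-\lambda_j}\le3\eps^2$ for all $j$.
\end{proposition}

\begin{proof}
Principal vectors give orthonormal bases $X$ of $\mc{X}$ and $Z$ of
$\Ran U$ with $Z=X\Sigma+W$. Here $\Sigma$ is diagonal with entries in
$[\sqrt{1-\eps^2},1]$, $PW=0$ and $\norm{W}\le\eps$. Since $\mc{X}$ is
invariant, $Z^*AZ=\Sigma X^*AX\Sigma+W^*AW$. This matrix is within
$3\eps^2$ of $X^*AX$, and Weyl's inequality applies.
\end{proof}

\subsection{Domain partitioning}\label{subsec:partition}

\begin{corollary}\label{cor:grid}
Let $A$ couple only nearest neighbors of $\ZZ_L^d$, and suppose that
$P_{ii}\ge\nu>0$ for all $i$. Then there is a minimal $\eps$-basis
satisfying~\eqref{eqn:cond}, with each column supported in a cube of side
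$6\lceil6dD/\nu\rceil$.
\end{corollary}

\begin{proof}
Let $\ell=\lceil6dD/\nu\rceil$. If $L\le\ell$, use a single element.
Otherwise use a product partition into boxes with sides between $\ell$
and $2\ell$. Then $\abs{\partial E_\kappa}\le2d\abs{E_\kappa}/\ell$,
so~\eqref{eqn:density} holds.
\end{proof}

On a general graph some elements may have a large boundary. Their
residuals can be hosted by other elements nearby.

\begin{theorem}\label{thm:graph}
Let the graph of $A$ have degree at most $\Delta$, where $\Delta\ge1$,
and suppose that $P_{ii}\ge\nu>0$ for all $i$. Then there is a minimal
$\eps$-basis of radius $\Or(\Delta D\nu^{-1}\log^2n)$
satisfying~\eqref{eqn:cond}.
\end{theorem}

\begin{proof}
Let $\beta=\nu/(16\Delta D)$. Choose a vertex, and let $B_j$ be the ball
of radius $j$ around it. Take the first $j\ge0$ with
$\abs{B_{j+1}}\le(1+\beta)\abs{B_j}$. Make $B_j$ an element, remove it,
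and repeat in the remaining graph. Each element $E$ has diameter
$\Or(\beta^{-1}\log n)$, and at most $\Delta\beta\abs{E}$ edges join it
to later elements.

We seek a host for $(l,i)$ within $\log_2n$ steps of the element
containing $i$, where a step joins adjacent elements. Consider a nonempty
set $\mc{P}$ of pairs. Let $\mc{K}_0$ consist of the elements that
contain their vertices, let $\mc{K}_t$ consist of the elements within $t$
steps of $\mc{K}_0$, and let $n_t$ be the number of vertices in
$\mc{K}_t$. For some $t\le\log_2n$ we have $n_{t+1}\le2n_t$. Charge each
edge between distinct elements to the earlier one. If the edge meets
$\mc{K}_t$, that element lies in $\mc{K}_{t+1}$. Thus
\[
  \sum_{E\in\mc{K}_t}\abs{\partial E}\le2\Delta\beta n_{t+1}
  \le\frac{\nu n_t}{4D}.
\]
Each $E\in\mc{K}_t$ has nonempty boundary, so~\eqref{eqn:dims} gives
$\dim\mc{N}(E)\ge\nu\abs{E}-3D\abs{\partial E}$. Consequently
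\[
  \sum_{E\in\mc{K}_t}\dim\mc{N}(E)\ge\frac{\nu n_t}{4}
  \ge D\sum_{E\in\mc{K}_t}\abs{\partial E}\ge\abs{\mc{P}} .
\]
Hall's marriage theorem, with $\dim\mc{N}(E)$ copies of each element $E$,
now provides hosts satisfying~\eqref{eqn:host}. By
Proposition~\ref{prop:host}, $U_\kappa$ is supported within $1+\log_2n$
steps of $E_\kappa$, and hence in a ball of radius
$\Or(\beta^{-1}\log^2n)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section the vertex set is $\ZZ_L^d$ with $L\ge3$, so $n=L^d$. The
matrix $A$ is $-1/(2d)$ times the adjacency matrix, which is the discrete
Laplacian up to a shift and a scaling. Its eigenvectors are the Fourier
modes $n^{-1/2}e^{2\pi\ii\xi\cdot x/L}$, with eigenvalues
$-\frac1d\sum_j\cos(2\pi\xi_j/L)$. Thus $P_{ii}=k/n=:\nu$.

Let $\Xi$ be the set of frequencies $\xi$ whose eigenvalues lie in the
window. We say that the window has \emph{$\Lambda$ jumps of depth $K$} if
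there are $\Lambda\ge1$ frequencies $\xi$, on distinct lines parallel to
the first coordinate vector $e_1$, such that
\begin{equation}\label{eqn:jump}
  \xi-je_1\in\Xi,\qquad\xi+(j+1)e_1\notin\Xi,\qquad0\le j<K .
\end{equation}
Necessarily $2K\le L$. The radius $m$ is a positive integer. The proofs
use only that column $j$ of $U$ is supported where $x_1$ is within cyclic
distance $m$ of some $c_j\in\ZZ_L$.

\subsection{Condition number}

We need an extrapolation formula whose weights stay bounded as its order
increases.

\begin{proposition}\label{prop:extrap}
Let $p\ge1$ be an integer and $\mc{J}=\{1\}\cup\{2+l^2:0\le l\le p\}$.
There are real weights $a_t$ with $\sum_{t\in\mc{J}}t\abs{a_t}\le100$
such that every smooth real function $\varphi$ satisfies
\[
  \Bigl|\varphi(0)-\sum_{t\in\mc{J}}a_t\varphi(t)\Bigr|
  \le20\,p^p\sup\abs{\varphi^{(p+2)}} .
\]
\end{proposition}

\begin{proof}
Use Lagrange interpolation at the $p+2$ zeros of
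\[
  R(x)=(x-1)(x-2)\prod_{l=1}^p\Bigl(1-\frac{x-2}{l^2}\Bigr).
\]
The weights satisfy $t\abs{a_t}=R(0)/\abs{R'(t)}$. Euler's product for
the sine gives
\[
  \prod_{l\ge1}\Bigl(1+\frac{2}{l^2}\Bigr)
  =\frac{\sinh(\sqrt2\pi)}{\sqrt2\pi}<10,\qquad
  \prod_{j\ge1,\,j\ne l}\Bigl|1-\frac{l^2}{j^2}\Bigr|=\frac12
  \quad(l\ge1).
\]
Hence $R(0)\le20$. For $1\le l\le p$, the factors with $j>p$ in the
second product are less than $1$, so $\abs{R'(2+l^2)}\ge(l^2+1)/2$. Also
$\abs{R'(1)}\ge1$ and $\abs{R'(2)}=1$. Therefore
$\sum_tt\abs{a_t}\le20\bigl(2+2\sum_{l\ge1}(l^2+1)^{-1}\bigr)\le100$. The
constant in the interpolation remainder is
$\prod_{t\in\mc{J}}t/(p+2)!\le20(p!)^2/(p+2)!\le20p^p$.
\end{proof}

\begin{theorem}\label{thm:lowercond}
Let the window have $\Lambda$ jumps of depth $K$. Let $U$ be an
$\eps$-basis of radius $m$ and surplus $r$, where $\eps\le1/400$. Put
\[
  p=\lceil\log(1/\eps)\rceil,\qquad s=1+\lfloor(p+2)r/\Lambda\rfloor .
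\]
If $(p^2+2)s\le K$ and $20pms\le L$, then
\[
  \cond(U)\ge\frac{L}{2500\,ms\,\eps}.
\]
\end{theorem}

\begin{proof}
Normalize $\norm{U}=1$ and write $\chi=\cond(U)$. By~\eqref{eqn:perturb},
the space $\mc{U}_0=P_U\mc{X}$ has codimension $r$ in $\Ran U$, and
\begin{equation}\label{eqn:leak}
  \norm{(I-P)u}\le\eps\norm{u},\qquad u\in\mc{U}_0 .
\end{equation}

For real $\theta$, let $U(\theta)$ have entries
$U_{xj}e^{\ii\theta(c_j-x_1)}$, where $c_j-x_1$ is represented in
$[-m,m]$. This is a trigonometric polynomial of degree at most $m$. For
$\theta\in(2\pi/L)\ZZ$,
\[
  U(\theta)=\Phi_\theta^*U\Psi_\theta,\qquad
  \Phi_\theta=\operatorname{diag}(e^{\ii\theta x_1}),\qquad
  \Psi_\theta=\operatorname{diag}(e^{\ii\theta c_j}),
\]
so $\norm{U(\theta)}=1$ at these points. Bernstein's inequality gives
$\sup\norm{U(\theta)}\le1+(\pi m/L)\sup\norm{U(\theta)}$. Since
$\pi m/L\le\frac12$, it follows that
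\begin{equation}\label{eqn:bernstein}
  \norm{U^{(j)}(\theta)}\le2m^j,\qquad\theta\in\mathbb{R},\quad j\ge0 .
\end{equation}

Let $\mc{F}\subset\mc{X}$ be the span of the modes $\xi-je_1$, where
$0\le j<s$ and $\xi$ runs over the jumps. Put $h=2\pi s/L$. For
$t\in\mc{J}$, the matrix $\Phi_{th}$ shifts frequencies by $tse_1$. Since
$1\le ts-j\le K$, condition~\eqref{eqn:jump} shows that
$\Phi_{th}\mc{F}$ is orthogonal to $\mc{X}$.

For $w\in\mc{F}$, define $y$ by $Uy=P_Uw$. The requirements
\[
  U\Psi_{th}y\in\mc{U}_0,\qquad t\in\mc{J},
\]
impose at most $(p+2)r$ linear conditions on $w$. Since
$\dim\mc{F}=s\Lambda>(p+2)r$, some unit vector $w$ satisfies them all.
For this vector, $\norm{Uy}\le1$ and $\norm{y}\le\chi$.

Set $\varphi(t)=\operatorname{Re}\,w^*U(th)y$. Then
$\varphi(0)=\norm{P_Uw}^2\ge1-\eps^2$. For $t\in\mc{J}$,
equations~\eqref{eqn:leak} and~\eqref{eqn:bernstein} give
\[
  \abs{\varphi(t)}\le\abs{(\Phi_{th}w)^*U\Psi_{th}y}
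  \le\eps\norm{U\Psi_{th}y}=\eps\norm{U(th)y}\le\eps(1+2mth\chi).
\]
Moreover $\abs{\varphi^{(p+2)}}\le2\chi(mh)^{p+2}$ and
$pmh\le\pi/10<1/e$. The remainder in Proposition~\ref{prop:extrap} is
therefore at most $40\chi(mh)^2e^{-p}\le40\eps mh\chi$. That proposition
yields
\[
  1-\eps^2\le100\eps+240\,\eps\,mh\chi .
\]
The result follows from $\eps\le1/400$ and $h=2\pi s/L$.
\end{proof}

\subsection{Support radius}

The radius is bounded below by counting eigenvalues of a Cauchy matrix.

\begin{proposition}\label{prop:cauchy}
Let $K^{-1}\le\eps\le10^{-6}$. The matrix $H_{uv}=1/(u+v)$, indexed by
the points of $\frac14+\ZZ$ in $(0,K/2]$, has at least
$\log K\log(1/\eps)/(16\pi^2)$ eigenvalues greater than $8\pi\eps$.
\end{proposition}

\begin{proof}
Let $\gamma=\eps^{1/4}$ and $h=\pi^2/\log(1/\gamma)$, so that
$\gamma<h<2\pi$. Consider the points $x_i=8\gamma^{-1}e^{ih}$,
$i=0,1,\ldots$, that are at most $K/4$. Since
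$\gamma K/32\ge K^{1/4}$, their number is at least
$\log K/(4h)=\log K\log(1/\eps)/(16\pi^2)$.

The Toeplitz matrix
\[
  T_{ij}=\frac{\sqrt{x_ix_j}}{x_i+x_j}=\frac{1}{2\cosh(h(i-j)/2)}
\]
has row sums at most $\frac12+\pi/h\le2\pi/h$. By Poisson summation, its
symbol at $\theta\in[-\pi,\pi]$ is
\[
  \frac{\pi}{h}\sum_{l\in\ZZ}\frac{1}{\cosh(\pi(\theta+2\pi l)/h)}
  \ge\frac{\pi}{h}e^{-\pi^2/h}=\frac{\pi\gamma}{h}.
\]
So every eigenvalue of $T$ is at least $\pi\gamma/h$.

Let $\mc{I}_i$ be the set of indices of $H$ in $[x_i,(1+\gamma/4)x_i]$.
These sets are disjoint, and $\abs{\mc{I}_i}\ge\gamma x_i/8$. Let the
$i$-th column of $V$ equal $\sqrt{x_i}/\abs{\mc{I}_i}$ on $\mc{I}_i$ and
zero elsewhere. Then $\norm{V}^2\le8/\gamma$ and
$\abs{(V^*HV-T)_{ij}}\le\gamma T_{ij}/4$. The bound on row sums gives
$\norm{V^*HV-T}\le\pi\gamma/(2h)$, so $V^*HV\succeq(\gamma/4)I$. On
$\Ran V$, the Rayleigh quotient of $H$ is thus at least
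$\gamma^2/32>8\pi\eps$. The min-max principle completes the proof.
\end{proof}

\begin{theorem}\label{thm:lowerradius}
Let $L$ be even, let the window have $\Lambda$ jumps of depth $K$, and
let $K^{-1}\le\eps\le10^{-6}$. Every minimal $\eps$-basis of radius $m$
satisfies
\[
  m\ge\frac{\Lambda L}{64\pi^2k}\,\log K\,\log(1/\eps).
\]
\end{theorem}

\begin{proof}
Consider the $L$ translates in the first coordinate of
$F=\{x:0\le x_1<L/2\}$. A given column of $U$ meets both the translate
and its complement for at most $4m$ of them. Since $P$ is translation
invariant, we may assume that at most $4mk/L$ columns meet both $F$ and
$F^c$. The matrix $(I-P_U)I_FP_U$ annihilates all other columns and
$(\Ran U)^\perp$, so its rank is at most $4mk/L$. As
$\norm{P-P_U}\le\eps$, the matrix $(I-P)I_FP$ has at most $4mk/L$
singular values greater than $2\eps$.

In the Fourier basis, $(I-P)I_FP$ is a direct sum over lines parallel to
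$e_1$. For a jump $\xi$, take the rows $\xi+(2\alpha+1)e_1$ and the
columns $\xi-2\beta e_1$, with $0\le\alpha,\beta<K/2$. Summing a
geometric series shows that, up to diagonal unitary factors, this
submatrix is
\[
  B_{\alpha\beta}=\frac{1}{L\sin(\pi(2\alpha+2\beta+1)/L)}
  =\frac{1}{\pi L}\int_0^\infty
  \frac{t^{(2\alpha+2\beta+1)/L-1}}{1+t}\,dt .
\]
The integrand is a positive semidefinite matrix. Restricting to $t<1$
and using $1/(1+t)\ge\frac12$ gives $B\succeq H/(4\pi)$, with $H$ as in
Proposition~\ref{prop:cauchy}. Each jump therefore contributes at least
$\log K\log(1/\eps)/(16\pi^2)$ singular values greater than $2\eps$.
Comparing the two counts proves the theorem.
\end{proof}

\subsection{Comparison with the upper bounds}

\begin{corollary}\label{cor:sharp}
Fix $d\ge1$ and $0<a<1$. Let $L$ be even and sufficiently large, and
suppose that
\[
  \abs{\mu+\sigma}\le1-a,\qquad\sigma\ge L^{-1/2},\qquad
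  \delta\ge n^{-1/a},\qquad n^{-1/a}\le\eps\le n^{-a}.
\]
The following hold, with constants depending only on $d$ and $a$.
\begin{enumerate}
\item[(i)] The least radius of a minimal $\eps$-basis is
  $\Theta(\nu^{-1}\log^2n)$.
\item[(ii)] If $d=1$ and $C\nu^{-1}\log^2n\le m\le cn/\log n$, the least
  condition number of a minimal $\eps$-basis of radius $m$ is
  $\Theta(n/(m\eps))$.
\item[(iii)] If $C\sigma^{-1}\log n\le m\le cL/\log n$, every
  $\eps$-basis of radius $m$ and surplus $r\le cn/(m\log^2n)$ satisfies
  \[
    \cond(U)=\Omega\left(\frac1\eps
    \Bigl(\frac mL+\frac{mr\log n}{n}\Bigr)^{-1}\right),
  \]
  and in particular $\cond(U)>1/\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
We first find the jumps. There are $\Omega(L^{d-1})$ choices of
$\xi_2,\ldots,\xi_d$ with
$\abs{\cos(2\pi\xi_j/L)+\mu+\sigma}\le a/(2d)$ for all $j\ge2$. For each
choice, regard the eigenvalue as a function of
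$\theta=2\pi\xi_1/L\in[0,\pi]$. It is strictly increasing, with slope at
most $1$. It equals $\mu+\sigma$ at a point $\theta_*$ with
$\abs{\cos\theta_*}\le1-a/2$, so $\theta_*\in[a/2,\pi-a/2]$. Hence
$\xi_1=\lfloor L\theta_*/(2\pi)\rfloor$ gives a jump, and we may take
\[
  \Lambda=\Omega(L^{d-1}),\qquad K=\lfloor a\sigma L/(4\pi)\rfloor .
\]
Also $D=\Or(\log^2n)$, while $\log K$ and $\log(1/\eps)$ are
$\Theta(\log n)$.

Part (i) follows from Corollary~\ref{cor:grid} and from
Theorem~\ref{thm:lowerradius}, applied with $\max\{\eps,1/K\}$ in place
of $\eps$.

For (iii), the parameters of Theorem~\ref{thm:lowercond} satisfy
$ms/L=\Or(m/L+mr\log n/n)$. Thus $pms/L=\Or(c)$. For large $C$ we have
$p\le\sigma m$, so $(p^2+2)s\le2p\sigma ms=\Or(cK)$. If $c$ is small, both
hypotheses of that theorem hold, and its bound exceeds $1/\eps$.

For (ii), we have $\nu=\Or(\sigma)$. This is trivial if $\sigma>a/4$.
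Otherwise the window lies in $[-1+a/2,1-a]$, where distinct eigenvalues
are $\Omega(1/n)$ apart and have multiplicity two. The lower bound is
therefore (iii) with $r=0$. For the upper bound, apply
Theorem~\ref{thm:1d} with $b=2$, $t=M$ and intervals of length between
$\lfloor m/2\rfloor$ and $m$. For large $C$ these satisfy
$k(E_\kappa)\ge12D$, and $M=\Or(n/m)$.
\end{proof}

\begin{remark}
For $d=1$, with $m$ as in (ii) and $r$ as in (iii), the dependence on the
surplus is also nearly optimal. Theorem~\ref{thm:1d} with
$t=\lceil M/(1+\lfloor r/(4D)\rfloor)\rceil$ gives surplus at most $r$
and a condition number within a factor $\Or(\log^3n)$ of the bound in
(iii).
\end{remark}

\section{Conclusion}\label{sec:conclusion}

When a spectral window has enough local density, its invariant subspace
can be approximated with one local vector per eigenvalue. The support
radius grows only logarithmically as the gap at the ends of the window
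closes. The cost appears in the condition number. For the discrete
Laplacian, in the regime of Corollary~\ref{cor:sharp}, our radius is
optimal up to a constant in every fixed dimension, and our condition
number is optimal up to a constant in one dimension.

Three questions remain open. For $d\ge2$, the upper
bound~\eqref{eqn:cond} has the right power of $\eps$, but it exceeds the
lower bound $L/(m\eps)$ by a polynomial factor in $n/\delta$. For a fixed
small $\eps$ and polynomially small $\delta$, the upper and lower bounds
on the radius differ by a factor of order $\log n$. Finally, we select
the set $S$ using the projector $P$. A cheaper selection is needed before
minimal basis sets can serve as the first stage of a fast eigensolver.

\end{document}
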